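# Sample-Size Thresholds for Distributional Turnpikes in Wasserstein Robust Linear-Quadratic Control with Poles of Equal Modulus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu and Ji proved mean and covariance turnpikes for Wasserstein-penalized linear-quadratic control and asked when these extend to the actual state law. We show that an extension without loss of rate is governed by the number $M\ge3$ of disturbance samples. We consider a fixed data set, a deterministic initial state, a disturbance matrix of full row rank, and a diagonalizable limiting closed loop whose $n$ poles have common modulus $a\in(0,1)$. Put $\kappa=\max\{3,2n\}$ and suppose that $a\le1/3$ or $M\ge4^\kappa$. For almost every data set, the centered state law reaches its turnpike in 2-Wasserstein distance at the covariance rate $a^{2t}$ if $M>a^{-\kappa}$, and exponentially more slowly if $M<a^{-\kappa}$. For scalar plants with $a\le1/3$ and $a^{-2}<M\le a^{-3}$, the exact decay factor per stage is $\sqrt{a/M}$ for almost every data set. Gaussian moment surrogates cannot detect this loss. The scalar lower bound rests on an almost sure lower estimate for the Fourier energy of overlapping self-similar measures.

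## I. Introduction

### A. Background

In Wasserstein-penalized control, an adversary moves the points of an empirical disturbance distribution at a quadratic price [2], [3]. For the linear-quadratic problem, Wu and Ji [1] showed that the closed-loop mean and covariance stay exponentially close to static references, except near the two ends of the horizon. They deduced a 2-Wasserstein estimate for Gaussian laws with the same moments. Their first open question asks under which assumptions the estimates can be strengthened to the actual state laws.

When the same samples are used at every stage, synchronous coupling gives an exponential estimate. Its rate is $a^t$, where $a$ is the modulus of the closed-loop poles, whereas the covariance converges at rate $a^{2t}$. The coupling bound therefore doubles the length of the initial layer. We study how much of this loss is unavoidable.

The obstruction comes from the empirical structure of [1]. The worst-case disturbance has $M$ atoms, so the state at stage $t$ has at most $M^t$ atoms and the reference law is self-similar. The distance to the turnpike depends on how evenly these atoms are spread, and two moments do not record this.

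### B. Related work

Stochastic turnpikes in mean square and in distribution are studied in [4]–[6]. The closest work on rates is by Barrera, da Costa, Högele and dos Reis [7], for stable autoregressive processes. They obtain the faster decay of the centered law for Gaussian noise, using the fact that the law at time $t$ is an affine image of the stationary law. They also show that Rademacher noise with contraction $1/2$ has no faster time scale. For general noise they give a coupling upper bound and a lower bound from the means. Their affine-image condition fails for every nonconstant finite data set. Gelbrich's moment lower bound [8] gives only $a^{2t}$. These results leave the whole range between $a^{2t}$ and $a^t$ undecided.

Regularity of typical self-similar measures is well studied [10]–[12]. Our upper Fourier estimate is a version of the averaging argument of Kaufman [9] and Peres and Schlag [10]. The scalar lower bound needs the reverse estimate for almost every individual data set. This does not follow from averaging, and we know of no earlier proof.

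We compare $W_2$ with negative Sobolev norms following Peyre [13]. Transporting along a mollified flux is familiar from random matching [15], and the covering argument for $n\ge2$ goes back to Dudley [14].

### C. Contributions

The following statements hold for almost every data set under Assumptions 1–3 below, when $a\le1/3$ or $M\ge4^\kappa$.

- *A cubic threshold for scalar plants.* The covariance rate holds for the centered state law if and only if $M>a^{-3}$. Counting atoms would suggest the smaller threshold $a^{-2}$.
- *An exact intermediate rate.* For scalar plants with $a^{-2}<M\le a^{-3}$, the decay factor is $\sqrt{a/M}$.
- *A threshold exponential in the dimension.* For $n\ge2$, the covariance rate holds when $M>a^{-2n}$ and fails when $M<a^{-2n}$.

The scalar lower bound also applies to any plant with an excited real pole of modulus in $(0,1/3]$. Lattice data show that "almost every" cannot be replaced by "every."

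### D. Organization of the paper

Section II sets up the problem and summarizes the result. Section III studies the reference law, and Section IV proves the turnpike bounds. Section V gives an example, and Section VI lists what remains open. The longer proofs are in the appendices.

## II. Problem formulation and main result

### A. System model and minimax solution

Consider $x_{t+1}=Ax_t+Bu_t+\Xi w_t$ with $x_t\in\mathbb R^n$. Let $\nu$ be the empirical law of samples $\widehat w^{(1)},\dots,\widehat w^{(M)}$, with mean $d$ and covariance $\Sigma$. The controller chooses $u_t$ to minimize, and the adversary chooses the conditional law $\gamma_t$ of $w_t$ to maximize,

$$\mathbb E\Big[x_N^\top Q_fx_N+\sum_{t=0}^{N-1}\big(x_t^\top Qx_t+u_t^\top Ru_t-\lambda W_2^2(\gamma_t,\nu)\big)\Big].$$

Here $Q,Q_f\succeq0$, $R\succ0$ and $\lambda>0$. Define

$$W=BR^{-1}B^\top-\lambda^{-1}\Xi\Xi^\top,\qquad \mathcal R(P)=Q+A^\top(I+PW)^{-1}PA,$$

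$$A_c(P)=(I+WP)^{-1}A,\qquad L(P)=\lambda\Xi(\lambda I-\Xi^\top P\Xi)^{-1},$$

and set $P_N=Q_f$, $P_t=\mathcal R(P_{t+1})$. The first assumption collects the Riccati hypotheses of [1].

**Assumption 1.** $W\succeq0$, $(A,W^{1/2})$ is stabilizable, $(A,Q^{1/2})$ is observable, and $Q_f\preceq\mathcal R(Q_f)$. The stabilizing fixed point $P_{\rm ss}$ of $\mathcal R$ satisfies $\lambda I-\Xi^\top P_{\rm ss}\Xi\succ0$.

**Assumption 2.** The same $M\ge3$ samples are used at every stage, and $x_0$ is deterministic.

We use the following facts from [1, Theorem 1, Proposition 1, Lemma 3 and Section V-C]. The matrices $P_{N-j}$ converge to $P_{\rm ss}$ exponentially in $j$, and $A_c:=A_c(P_{\rm ss})$ is Schur. If $x_t^*$ is the optimal state and $m_t^*$ its mean, then $\tilde x_t=x_t^*-m_t^*$ satisfies

$$\tilde x_{t+1}=A_c(P_{t+1})\tilde x_t+L(P_{t+1})(\widehat w^{(i_t)}-d),\qquad \tilde x_0=0.\tag{1}$$

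The indices $i_t$ are independent and uniform on $[M]=\{1,\dots,M\}$.

**Assumption 3.** $\Xi$ has rank $n$. The matrix $A_c$ is diagonalizable over $\mathbb C$, and all its eigenvalues have modulus $a\in(0,1)$.

This covers all scalar plants with $A\Xi\ne0$, and all planar plants with nonreal closed-loop poles and $\operatorname{rank}\Xi=2$. A change of state coordinates alters $W_2$ only by bounded factors, so we take $A_c/a$ to be orthogonal. Write $\theta=1/a$.

### B. Distributional turnpike error

Put $z_i=L(P_{\rm ss})\widehat w^{(i)}$, let $\bar z$ be their mean, and define

$$Y_t=\sum_{j=0}^{t-1}A_c^j(z_{i_j}-\bar z),\qquad Y=\lim_{t\to\infty}Y_t.\tag{2}$$

Let $\mu_t$ and $\mu$ be their laws. The covariance of $\mu$ is the reference covariance $X^e$ of [1]. Set

$$E_{N,t}=W_2(\operatorname{law}\tilde x_t,\mu),\qquad \omega_t=W_2(\mu_t,\mu).$$

With $m^e$ the static mean reference of [1],

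$$W_2^2\big(\operatorname{law}x_t^*,\operatorname{law}(m^e+Y)\big)=\|m_t^*-m^e\|^2+E_{N,t}^2 .$$

The first term is estimated in [1] and has no initial layer when $x_0=m^e$. The second is the term that the Gaussian surrogate replaces by a covariance distance.

Call $r\in(0,1)$ *admissible* if there is a constant $C$ such that

$$E_{N,t}\le C\big(r^t+a^{2(N-t)}\big)\qquad\text{for all }0\le t\le N.\tag{3}$$

Let $r_*$ be the infimum of the admissible rates.

Constants $c,C>0$ may depend on the plant and the data, but not on $N$, $t$ or other running indices. "Almost every" refers to Lebesgue measure, so it covers independent samples from any density. Since $L(P_{\rm ss})$ is onto, it suffices to argue for almost every $z=(z_1,\dots,z_M)$.

### C. Main result in brief

Define $\kappa=\max\{3,2n\}$ and

$$\varrho=\begin{cases}\sqrt{a/M},&n=1,\\ M^{-1/n},&n\ge2,\end{cases}\qquad r_0=\max\big\{a^2,\min\{a,\varrho\}\big\}.\tag{4}$$

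Then $r_0>a^2$ exactly when $M<a^{-\kappa}$.

Let Assumptions 1–3 hold, with $a\le1/3$ or $M\ge4^\kappa$. Theorem 1 shows that, for almost every data set, $r_*\ge r_0$, and $a^2$ itself is admissible when $M>a^{-\kappa}$. It also gives $r_*=r_0$ outside the range $a^{-n}<M\le a^{-2n}$. Inside that range, we prove equality only when $\mu$ has a continuous density.

## III. The reference law and its Fourier energy

Assumptions 1–3 are in force from here on, except in Corollary 1.

### A. Removing the horizon

**Proposition 1.** Let $X_t^*$ be the covariance of $x_t^*$. Then

$$|E_{N,t}-\omega_t|\le Ca^{2(N-t)},\qquad \|X_t^*-X^e\|\le C\big(a^{2t}+a^{2(N-t)}\big).$$

If the $z_i$ are not all equal, then $ca^{2t}\le\omega_t\le Ca^t$.

*Proof.* Write $S_j=P_{N-j}$. Subtracting the Riccati equations gives

$$P_{\rm ss}-S_{j+1}=A_c^\top(P_{\rm ss}-S_j)A_c(S_j).$$

Exponential convergence of $S_j$ implies $\prod_j\max\{1,\|A_c(S_j)\|/a\}<\infty$. Hence $\|S_j-P_{\rm ss}\|\le Ca^{2j}$, and $\tilde x_t$ is uniformly bounded.

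Let $\bar x_t$ solve (1) with $P_{\rm ss}$ in place of $P_{t+1}$ and with the same indices. It has law $\mu_t$, and

$$\|\tilde x_{t+1}-\bar x_{t+1}\|\le a\|\tilde x_t-\bar x_t\|+Ca^{2(N-t)}.$$

Thus $\|\tilde x_t-\bar x_t\|\le Ca^{2(N-t)}$. This proves the first two bounds, because $\operatorname{Cov}Y_t=X^e-A_c^tX^e(A_c^t)^\top$.

Finally, $\|Y-Y_t\|\le Ca^t$, and comparing second moments gives $\omega_t\ge(1-\sqrt{1-a^{2t}})\sqrt{\operatorname{tr}X^e}$. ∎

Consequently, $r$ is admissible if and only if $\omega_t=O(r^t)$. Allowing slower terminal decay in (3) would not help, since $E_{N,t}\to\omega_t$ as $N\to\infty$. When $X^e\succ0$, the matrix square root is Lipschitz at $X^e$. The centered Gaussian surrogates then satisfy (3) with $r=a^2$, whatever the value of $M$.

### B. Upper energy estimate

Put $T_i(x)=A_cx+z_i-\bar z$. For a word $\alpha=\alpha_0\cdots\alpha_{k-1}\in[M]^k$, write

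$$T_\alpha=T_{\alpha_0}\circ\cdots\circ T_{\alpha_{k-1}},\qquad y_\alpha=T_\alpha(0).$$

Then $\mu_k=M^{-k}\sum_\alpha\delta_{y_\alpha}$ and $\mu=M^{-k}\sum_\alpha(T_\alpha)_\#\mu$. Let $b_0=\max_i\|z_i-\bar z\|/(1-a)$. Every closed ball $\mathbb B(0,s)$ with $s\ge b_0$ supports these measures and is mapped into itself by each $T_i$. We write $\widehat\sigma(\xi)=\int e^{-\mathrm i\xi\cdot x}\,d\sigma(x)$.

**Lemma 1.** Let $a\le1/2$. For almost every $z$, the following holds simultaneously for all $\ell\ge1$ and all nonempty $\mathcal A\subset[M]^\ell$. Put $q=|\mathcal A|^{1/\ell}$ and, for multiples $k\ge0$ of $\ell$, let $\sigma_k=q^{-k}\sum_{\alpha\in\mathcal A^{k/\ell}}\delta_{y_\alpha}$. Then, for all $j\ge0$,

$$\int_{\theta^j\le|\xi|\le\theta^{j+1}}|\widehat\sigma_k|^2\,d\xi\le C_{\mathcal A}(1+j)^3\theta^{nj}q^{-\min\{j,k\}}.\tag{5}$$

*Proof.* See Appendix A-A. ∎

Summing over annuli gives

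$$\int|\widehat\sigma_k(\xi)|^2\min\{|a^k\xi|^2,|a^k\xi|^{-2n}\}\,d\xi\le C_{\mathcal A}(1+k)^4\big(a^{2k}+(\theta^n/q)^k\big).\tag{6}$$

For $\mathcal A=[M]$ we have $\sigma_k=\mu_k$ and $|\widehat\mu|\le|\widehat\mu_k|$. By Cauchy–Schwarz, the integral of $|\widehat\mu|$ over the $j$th annulus is at most $C(1+j)^{3/2}(\theta^{2n}/M)^{j/2}$. Therefore, for $z$ as in Lemma 1,

$$M>\theta^{2n}\quad\Longrightarrow\quad\mu\text{ has a continuous density}.\tag{7}$$

### C. Lower energy estimate

In one dimension, the exponent in (5) is attained by almost every data set.

**Lemma 2.** Let $n=1$ and $a\le1/3$. For almost every $z$, there are $U\ge1$ and $c>0$ such that

$$\int_{U\theta^j}^{2U\theta^j}|\widehat\mu(\xi)|^2\,d\xi\ge c\,(\theta/M)^j\qquad\text{for all }j\ge0.\tag{8}$$

*Proof.* See Appendix A-B. ∎

*Remark 1.* In this setting, (5) and (8) show that $\int_{|\xi|\ge1}|\xi|^{s-1}|\widehat\mu|^2\,d\xi$ is finite if and only if $s<\log M/\log\theta$. Thus the Sobolev dimension of $\mu$ is exactly $\log M/\log\theta$, even when this number exceeds one.

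### D. Zeros of the density

Quadratic transport is expensive where the density is small, so an upper bound on $\omega_t$ needs more than Fourier energy. Suppose that $\mu$ has a continuous density $f$. Then, at every point,

$$f=(\theta^n/M)^k\sum_{\alpha\in[M]^k}f\circ T_\alpha^{-1}.\tag{9}$$

Let $b=b_0+2$ and $J=\mathbb B(0,b)$. Call a word $\alpha$ *thin* if $f$ has a zero in $T_\alpha J$. Let $\tau_k$ be the number of thin words of length $k$.

**Lemma 3.** Let $a\le1/2$, let $z$ be as in Lemma 1, and suppose that $\mu$ has a continuous density. Then $\lim_k\tau_k^{1/k}$ exists and is at most $\theta^n$.

*Proof.* See Appendix A-C. ∎

## IV. Distributional turnpike estimates

### A. Lower bounds

**Proposition 2.** Let $a\le1/2$. For almost every $z$,

$$\liminf_{t\to\infty}\omega_t^{1/t}\ge\min\{a,M^{-1/n}\}.$$

*Proof.* Let $\eta$ be a smooth radial probability density supported in the unit ball, and let $\eta_\delta=\delta^{-n}\eta(\cdot/\delta)$. Put $s=\min\{n,\log M/\log\theta\}$ and fix $\varepsilon\in(0,s)$. For $\delta\le1$, (5) gives

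$$\|\mu*\eta_\delta\|_2^2\le C\sum_{j\ge0}(1+j)^3\theta^{(n-s)j}\min\{1,(\delta\theta^j)^{-2n}\}\le C\delta^{s-n-\varepsilon}.$$

Let $F_\delta$ be the $\delta$-neighborhood of the support of $\mu_t$. The volume of $F_{2\delta}$ is at most $CM^t\delta^n$, so

$$\mu(F_\delta)\le(\mu*\eta_\delta)(F_{2\delta})\le C(M^t\delta^{s-\varepsilon})^{1/2}.$$

For $\delta=cM^{-t/(s-\varepsilon)}$ with $c$ small, this is at most $3/4$. Hence $\omega_t\ge\delta/2$. Let $\varepsilon\to0$. ∎

For $n=1$, counting atoms misses the main effect. Heuristically, an interval of length $a^t$ contains about $(aM)^t$ atoms. An imbalance of square-root size would force displacements of order $a^t(aM)^{-t/2}=(a/M)^{t/2}$. The atoms are far from independent, since $M$ numbers determine all of them. Lemma 2 shows that the imbalance occurs nevertheless.

We also use a theorem of Shmerkin [11, Theorem 1.11 and Lemma 1.7]. Let $\sigma$ be the law of $\sum_{j\ge0}\rho^jZ_j$, where $0<\rho<1$ and the $Z_j$ are independent and uniform on $m$ real numbers. Suppose that, for some $c>0$ and infinitely many $k$, the $m^k$ partial sums of length $k$ are $c^k$-separated. Then, for each $0<s<\min\{1,\log m/\log(1/\rho)\}$, we have $\sigma(I)\le C|I|^s$ for all intervals $I$.

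**Proposition 3.** Let $n=1$ and $a\le1/3$. For almost every $z$,

$$\liminf_{t\to\infty}\omega_t^{1/t}\ge\min\{a,\sqrt{a/M}\}.\tag{10}$$

If also $M>a^{-2}$, then for all large $t$,

$$\omega_t^2\ge c\,a^{4t}\sum_{j=0}^t(Ma^3)^{-j}.\tag{11}$$

*Proof.* See Appendix B-A. ∎

### B. A matching upper bound

**Proposition 4.** Let $a\le1/2$, let $z$ be as in Lemma 1, and suppose that $\mu$ has a continuous density. If $a^2\le r\le a$ and $r>\varrho$, then $\omega_t\le Cr^t$.

*Proof.* See Appendix B-B. ∎

The support of $\mu$ need not be connected, and the density need not be positive in its interior.

### C. The sample-size threshold

**Theorem 1.** Let Assumptions 1–3 hold, and suppose that $a\le1/3$ or $M\ge4^\kappa$. For almost every data set, the following statements hold, with $r_0$ as in (4).

1. $\liminf_t\omega_t^{1/t}\ge r_0$. In particular, $r_*\ge r_0>a^2$ when $M<a^{-\kappa}$.
2. If $M>a^{-\kappa}$, then $E_{N,t}\le C(a^{2t}+a^{2(N-t)})$ for all $0\le t\le N$.
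3. If $M\le a^{-n}$, or $M>a^{-2n}$, or $\mu$ has a continuous density, then $r_*=\lim_t\omega_t^{1/t}=r_0$.
4. If $n=1$ and $M=a^{-3}$, then $\omega_t\ge c\sqrt t\,a^{2t}$ for large $t$.

Hence, for $n=1$, the rate $a^2$ is admissible if and only if $M>a^{-3}$.

*Proof.* First let $a\le1/3$. Statement 1 follows from Propositions 1–3, and statement 4 from (11).

If $M>a^{-\kappa}$, then $\varrho<a^2$ and (7) applies. Proposition 4 with $r=a^2$, together with Proposition 1, gives statement 2.

If $M\le a^{-n}$, then $r_0=a$, which is admissible by Proposition 1. In the other cases of statement 3, $r_0<a$ and $\mu$ has a continuous density. Apply Proposition 4 and let $r\downarrow r_0$.

Now let $a>1/3$ and $M\ge4^\kappa$. Then $M>a^{-\kappa}$, so $r_0=a^2$ and statement 4 is vacuous. By Proposition 1, it suffices to prove $\omega_t=O(a^{2t})$.

Choose an integer $p\ge1$ with $1/4<a^p\le1/2$. Sorting the terms of (2) by their index modulo $p$ gives

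$$Y=\sum_{i=0}^{p-1}A_c^iY^{[i]},$$

where the $Y^{[i]}$ are independent copies of the series with matrix $A_c^p$. The same decomposition holds for $Y_t$, with each series truncated after at least $t/p-1$ terms.

Lemmas 1 and 3 and Proposition 4 concern only the series (2), so they apply to $A_c^p$. Since $M>(a^p)^{-\kappa}$, each truncated series is within $Ca^{2t}$ of its limit in $W_2$. Couple the $p$ pairs independently and add. ∎

### D. General plants and exceptional data

**Corollary 1.** Let only Assumptions 1 and 2 hold. Suppose that $v^\top A_c=\pm a\,v^\top$ for a real unit vector $v$, with $0<a\le1/3$ and $v^\top\Xi\ne0$. For almost every data set, an estimate $E_{N,t}\le C(r^t+\rho^{N-t})$ with $\rho<1$ requires $r\ge\min\{a,\sqrt{a/M}\}$.

*Proof.* Letting $N\to\infty$ in (1) gives $\omega_t\le Cr^t$. Projection onto $v$ does not increase $W_2$. It turns (2) into the scalar series with digits $v^\top z_i$, which form a surjective linear function of the data. Apply (10). ∎

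**Proposition 5.** Let $n=1$ and let $1/a$ be an integer. If the samples are integers and are not all equal, then $\omega_t\ge ca^t$. Thus $r_*=a$, however large $M$ is.

*Proof.* Put $\zeta=2\pi/L(P_{\rm ss})$ and $\xi=\theta^t\zeta$. Each factor of $\widehat\mu_t(\xi)$ has modulus one, so $|\widehat\mu_t(\xi)|=1$ and $|\widehat\mu(\xi)|=|\widehat\mu(\zeta)|$. The latter number is below one, because the factors of $\widehat\mu(\zeta)$ with large index have modulus below one. Now use $|\widehat\mu_t(\xi)-\widehat\mu(\xi)|\le|\xi|\,\omega_t$. ∎

*Remark 2.* In [1], the samples may vary with the stage as long as $d$ and $\Sigma$ stay fixed. In that generality the law need not have a static turnpike. Take a scalar plant with $Q_f=P_{\rm ss}$, and alternate a data set having nonzero third central moment with its reflection about $d$. The third moment of $\tilde x_t$ obeys $k_{t+1}=A_c^3k_t+(-1)^tk$ with $k\ne0$, so it does not converge. Since the supports are uniformly bounded, the laws do not converge either.

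## V. An explicit example

Take $A=\Xi=1$, $B=3$, $Q=Q_f=4$ and $R=\lambda=10$. Then $W=4/5$, $P_{\rm ss}=5$ and $A_c=1/5$, and Assumptions 1 and 3 hold. Theorem 1 and Proposition 5 give the following rates.

| Data | Best decay factor $r_*$ |
|---|---|
| Almost every set, $3\le M\le5$ | $1/5$ |
| Almost every set, $6\le M\le25$ | at least $(5M)^{-1/2}$ |
| Almost every set, $26\le M\le124$ | $(5M)^{-1/2}$; for example $1/15$ at $M=45$ and $1/20$ at $M=80$ |
| Almost every set, $M=125$ | $1/25$, not admissible |
| Almost every set, $M\ge126$ | $1/25$, admissible |
| Nonconstant integer data, any $M\ge3$ | $1/5$ |

An invertible affine change of the samples multiplies $\omega_t$ by a constant. All these data sets can therefore be normalized to the same $d$ and $\Sigma$. They then produce identical controllers, means, covariances and Gaussian surrogates, and the centered surrogates have decay factor $1/25$ in every row.

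## VI. Conclusion

Under the hypotheses of Theorem 1, and for almost every data set, the covariance turnpike extends to the centered state law without loss of rate above $a^{-\max\{3,2n\}}$ samples, and it fails to do so below that number.

Several cases are not settled here. For $a^{-n}<M\le a^{-2n}$, our lower bound is proved sharp only when the reference density is continuous. For $n\ge2$, we do not decide whether $a^2$ is admissible at $M=a^{-2n}$. We also do not determine the threshold when $a>1/3$ and $M<4^\kappa$, or when the poles have different moduli.

## Appendix A. Proofs in Section III

### A. Proof of Lemma 1

Let $z$ be standard Gaussian in $\mathbb R^{nM}$. This law has the same null sets as Lebesgue measure. For words $\alpha,\beta$ of length $k$,

$$\xi\cdot(y_\alpha-y_\beta)=\langle V_\alpha-V_\beta,z\rangle,\qquad V_\alpha=\sum_{j<k}e_{\alpha_j}\otimes(A_c^\top)^j\xi .$$

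If the words first differ at position $j$, the block indexed by $\alpha_j$ shows that

$$|V_\alpha-V_\beta|\ge|\xi|(a^j-a^{j+1}-\dots-a^{k-1})\ge|\xi|a^{k-1}.\tag{12}$$

For $|\xi|\ge\theta^k$, the points $V_\alpha$ are therefore $1$-separated in $\mathbb R^{nM}$. Summing over $\alpha,\beta\in\mathcal A^{k/\ell}$ gives

$$\mathbb E|\widehat\sigma_k(\xi)|^2=q^{-2k}\sum_{\alpha,\beta}e^{-|V_\alpha-V_\beta|^2/2}\le Cq^{-k}.$$

Hence

$$\sum_{j\ge0}\ \sum_{k\le j,\ \ell\mid k}(1+j)^{-3}\theta^{-nj}q^k\int_{\theta^j\le|\xi|\le\theta^{j+1}}|\widehat\sigma_k|^2\,d\xi$$

has finite expectation and is almost surely finite. This proves (5) for $k\le j$. For $k>j$, use $|\widehat\sigma_k|\le|\widehat\sigma_{\ell\lfloor j/\ell\rfloor}|$, which follows from the convolution structure. There are only countably many pairs $(\ell,\mathcal A)$, so one null set serves for all of them. ∎

### B. Proof of Lemma 2

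*Step 1: Reduction to a Riesz product.* For $v\in\mathbb R^M$, define

$$\Gamma(v)=\frac1M\Big|\sum_ke^{\mathrm iv_k}\Big|^2=1+\frac1M\sum_{k\ne k'}e^{\mathrm i(v_k-v_{k'})},\qquad \Pi_t(v)=\prod_{j=1}^t\Gamma(\theta^jv).$$

Since $\Gamma$ is even, for either sign of $A_c$ we have

$$|\widehat\mu(\theta^t\zeta)|^2=M^{-t}\,\Pi_t(\zeta z)\,|\widehat\mu(\zeta)|^2.\tag{13}$$

The map $v\mapsto\sum_ke^{\mathrm iv_k}$ has real rank two, except on the countably many lines where all $v_k$ agree modulo $\pi$. As $M\ge3$, its zeros lie in a countable union of manifolds of dimension at most $M-2$. The lines through the origin that meet this set cover a null set. So, for almost every $z$, no factor of the convergent product $\widehat\mu$ vanishes, and $\widehat\mu$ has no real zero.

Fix a smooth probability density $\chi$ supported in $[1,2]$. For $U\ge1$, put

$$Z_t^U(z)=\int\chi(s)\,\Pi_t(Usz)\,ds,\qquad Z_0^U=1.$$

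By (13), it suffices to find, for almost every $z$, some $U$ with $Z_t^U(z)\ge1/2$ for all $t$. We work in a bounded cube $\Omega\subset\mathbb R^M$. In the rest of this proof, constants are independent of $z$, $U$ and $t$.

*Step 2: Frequencies.* Expand $\Pi_t(v)=\sum_Dc_De^{\mathrm i\langle D,v\rangle}$, where

$$D=\sum_{j=1}^t\theta^j\epsilon_j,\qquad \epsilon_j\in\{0\}\cup\{e_k-e_{k'}:k\ne k'\},\qquad c_D=M^{-\#\{j:\,\epsilon_j\ne0\}}.$$

Because $\theta\ge3$, we have $\theta^j-2(\theta^{j-1}+\dots+\theta)\ge3$ for all $j\ge1$. Distinct strings $(\epsilon_j)$ therefore give frequencies at $\ell^\infty$-distance at least $3$. Also $\|D\|_\infty\le\frac32\theta^t$, and $\|D\|_\infty\ge\frac12\theta^t$ if $\epsilon_t\ne0$. Finally,

$$\sum_Dc_D=M^t,\qquad \sum_Dc_D^2=(2-1/M)^t\le2^t.$$

*Step 3: Localizing one increment.* Fix $t\ge1$, and put $p=\lfloor t/2\rfloor$ and $l=t-p$. Let $\mathcal D$ be the set of frequencies of $\Pi_l$ with $\epsilon_l\ne0$. Then

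$$(\Pi_t-\Pi_{t-1})(v)=\Pi_p(v)\sum_{D\in\mathcal D}c_De^{\mathrm i\theta^p\langle D,v\rangle}.$$

Cover $\Omega$ by the grid cubes $\mathsf K$ of side $\theta^{-p}$ that meet it. Choose $C_0\ge1$, independent of $p$, so that $\|z\|_1\le C_0$ on all these cubes. Define

$$\mathcal D_{\mathsf K}=\{D\in\mathcal D:\ |\langle D,z\rangle|\le2C_0\text{ for some }z\in\mathsf K\},$$

$$G_{\mathsf K}(v)=\sum_{D\in\mathcal D_{\mathsf K}}c_De^{\mathrm i\theta^p\langle D,v\rangle},\qquad g_{\mathsf K}^2=\sum_{D\in\mathcal D_{\mathsf K}}c_D^2 .$$

Let $z\in\mathsf K$, let $D\in\mathcal D\setminus\mathcal D_{\mathsf K}$, and let $D'$ be a frequency of $\Pi_p$. Then $|\langle D'+\theta^pD,z\rangle|\ge\theta^p/2$. The coefficients of these terms sum to at most $M^t$, and $\widehat\chi$ decays faster than every power. Thus

$$|Z_t^U(z)-Z_{t-1}^U(z)|\le\int\chi(s)\,(\Pi_p|G_{\mathsf K}|)(Usz)\,ds+C2^{-t},\qquad z\in\mathsf K.\tag{14}$$

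If $D\in\mathcal D_{\mathsf K}$, then $|\langle D,z\rangle|\le C$ throughout $\mathsf K$, because $l\le p+1$. Since $\|D\|_\infty\ge\theta^p/2$, the cubes with $D\in\mathcal D_{\mathsf K}$ lie in a slab of width $C\theta^{-p}$. Therefore

$$\sum_{\mathsf K}|\mathsf K|\,g_{\mathsf K}^2\le C\theta^{-p}2^l\le C\gamma^{3p},\qquad \gamma:=(2/3)^{1/3}.$$

In particular, the cubes with $g_{\mathsf K}>\gamma^p$ have total volume at most $C\gamma^p$.

*Step 4: Weighted orthogonality.* Fix a nonnegative Schwartz function $\varphi$ with $\varphi\ge1$ on $[0,1]^M$ and with $\widehat\varphi$ supported in $[-1,1]^M$. Let $\varphi_{\mathsf K}$ be its translate and dilate adapted to $\mathsf K$. Then $\varphi_{\mathsf K}\ge1$ on $\mathsf K$, and its spectrum lies in $[-\theta^p,\theta^p]^M$.

Let $u\ge1$. Every off-diagonal term of $z\mapsto(\Pi_p|G_{\mathsf K}|^2)(uz)$ has frequency of $\ell^\infty$-norm at least $(3-\frac32)\theta^p>\theta^p$. Hence

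$$\int\varphi_{\mathsf K}(z)(\Pi_p|G_{\mathsf K}|^2)(uz)\,dz=g_{\mathsf K}^2\int\varphi_{\mathsf K}(z)\Pi_p(uz)\,dz.$$

Since $\Pi_p\ge0$, Cauchy–Schwarz gives

$$\int_{\mathsf K}(\Pi_p|G_{\mathsf K}|)(uz)\,dz\le g_{\mathsf K}\int\varphi_{\mathsf K}(z)\Pi_p(uz)\,dz.\tag{15}$$

The nonzero frequencies of $\Pi_p$ have norm at least $3$. Majorizing a unit cube by a translate of $\varphi$ shows that $\Pi_p(uz)$ has integral at most $\int\varphi$ over that cube. Moreover, $\sum_{\mathsf K}\varphi_{\mathsf K}(z)\le C(1+|z|)^{-M-1}$. So the integrals on the right of (15) have sum at most $C$.

Apply (14) and (15) on the cubes with $g_{\mathsf K}\le\gamma^p$, and use the volume bound on the others. This yields

$$\int_\Omega\min\{1,|Z_t^U-Z_{t-1}^U|\}\,dz\le C\gamma^{t/2},\tag{16}$$

uniformly in $U\ge1$.

*Step 5: Choice of $U$.* For fixed $t$, all frequencies of $\Pi_t-\Pi_{t-1}$ are nonzero. By the Riemann–Lebesgue lemma, $Z_t^U-Z_{t-1}^U\to0$ as $U\to\infty$, outside finitely many hyperplanes. By (16) and dominated convergence,

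$$\int_\Omega\sum_{t\ge1}\min\{1,|Z_t^U-Z_{t-1}^U|\}\,dz\longrightarrow0.$$

Wherever the sum is at most $1/2$, we have $Z_t^U\ge1/2$ for all $t$. The set of $z\in\Omega$ for which no integer $U$ works is therefore null. Since $\Omega$ was arbitrary, the lemma follows. ∎

### C. Proof of Lemma 3

Suppose that $\alpha\beta$ is thin. Then $\alpha$ is thin, because $T_{\alpha\beta}J\subset T_\alpha J$. By (9), $f(T_\alpha x)=0$ implies $f(x)=0$, so $\beta$ is thin as well. Thus $\tau_k$ is submultiplicative. A boundary point of the support of $\mu$ is a zero of $f$, so $\tau_k\ge1$. Hence $\tau=\lim_k\tau_k^{1/k}\ge1$ exists.

Fix $\ell$, let $\mathcal A$ be the set of thin words of length $\ell$, and put $q=\tau_\ell^{1/\ell}$. This set depends on $z$, which is allowed because Lemma 1 holds for all $\mathcal A$ simultaneously. For a multiple $k$ of $\ell$, every thin word of length $k$ belongs to $\mathcal A^{k/\ell}$. Put

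$$g=\sum_{\alpha\in\mathcal A^{k/\ell}}f\circ T_\alpha^{-1}.$$

By (9), each summand vanishes at every zero of $f$. We show that this forces $g$ to oscillate at scale $a^k$.

Choose a smooth, compactly supported probability density $\psi_1$ with $\psi_1\ge2c_0>0$ on $\mathbb B(0,4b)$. Choose $\rho\in(0,b/2)$ such that $|f(x)-f(x')|\le c_0$ whenever $|x-x'|\le2\rho$. Let $\psi_2$ be a smooth probability density supported in $\mathbb B(0,\rho)$, and put $\psi=\psi_1-\psi_2$. A superscript $(k)$ denotes the rescaling $\psi^{(k)}=\theta^{nk}\psi(\theta^k\cdot)$.

For a zero $y$ of $f$, let $m(y)$ count the words $\alpha\in\mathcal A^{k/\ell}$ with $|y_\alpha-y|\le2ba^k$. Let $|x-y|\le\rho a^k$.

- Each counted summand has integral $a^{nk}$ and support in $\mathbb B(x,4ba^k)$. Hence $g*\psi_1^{(k)}(x)\ge2c_0m(y)$.
- On $\mathbb B(y,2\rho a^k)$, each counted summand is at most $c_0$ and the others vanish. Hence $g*\psi_2^{(k)}(x)\le c_0m(y)$.

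So $g*\psi^{(k)}\ge c_0m(y)$ on $\mathbb B(y,\rho a^k)$.

Take a maximal $ba^k$-separated set of zeros in $J$. The corresponding balls $\mathbb B(y,\rho a^k)$ are disjoint, and every thin word of length $k$ is counted at least once. The functions $g*\psi^{(k)}$ have uniformly bounded supports, so

$$c\,\tau_ka^{nk}\le\|g*\psi^{(k)}\|_1\le C\|g*\psi^{(k)}\|_2 .$$

Now $|\widehat g|\le q^ka^{nk}|\widehat\sigma_k|$ and $|\widehat\psi(\zeta)|\le C\min\{|\zeta|,|\zeta|^{-n}\}$. Plancherel's theorem and (6) give

$$\tau_k^2\le C_{\mathcal A}(1+k)^4\big((aq)^{2k}+(\theta^nq)^k\big).$$

Take $k$th roots and let $k\to\infty$. Then let $\ell\to\infty$, so that $q\to\tau$. We obtain $\tau^2\le\max\{a^2\tau^2,\theta^n\tau\}$. Since $a<1$, this forces $\tau\le\theta^n$. ∎

## Appendix B. Proofs in Section IV

### A. Proof of Proposition 3

We begin with a band-limited variant of the one-dimensional comparison in [13, Theorem 8]. Put

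$$I_x=[x-ba^t,x+ba^t],\qquad \Delta_t=\theta^t\sup_x\mu(I_x).$$

Let $H$ be the distribution function of $\mu_t$ minus that of $\mu$. Let $\phi$ be the $L^2$ projection of $H$ onto the frequencies $|\xi|\le\theta^t$. Then $\phi$ is real and smooth, and $\|\phi'\|_2\le\theta^t\|\phi\|_2$.

Let $(V_t,V)$ be the quantile coupling of $\mu_t$ and $\mu$, which is optimal for $W_2$. Since $|Y-Y_t|\le ba^t$, corresponding quantiles differ by at most $ba^t$. Hence

$$\|\phi\|_2^2=\int\phi H=\mathbb E\int_{V_t}^V\phi(x)\,dx\le\omega_t\Big(\mathbb E\sup_{I_V}\phi^2\Big)^{1/2}.$$

On each interval, $\sup_{I_x}\phi^2\le C\theta^t\int_{I_x}(\phi^2+a^{2t}\phi'^2)$. By Fubini's theorem, $\mathbb E\sup_{I_V}\phi^2\le C\Delta_t\|\phi\|_2^2$. Thus $\omega_t^2\ge c\|\phi\|_2^2/\Delta_t$.

Next,

$$|\widehat H(\xi)|=|\xi|^{-1}\,|\widehat\mu_t(\xi)|\,|1-\widehat\mu(A_c^t\xi)|.$$

We have $|\widehat\mu_t|\ge|\widehat\mu|$. For nonconstant data, $|\widehat\mu(\zeta)|\le1-c\zeta^2$ on $[-1,1]$, by Taylor expansion of one factor of $\widehat\mu$ with sufficiently large index. The intervals in (8) are disjoint, so for a fixed $j_0$ and all large $t$,

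$$\omega_t^2\ge\frac{c\,a^{4t}}{\Delta_t}\int_0^{\theta^t}\xi^2|\widehat\mu|^2\,d\xi\ge\frac{c\,a^{4t}}{\Delta_t}\sum_{j=0}^{t-j_0}\Big(\frac{\theta^3}M\Big)^j.\tag{17}$$

Extending the sum to $j=t$ changes only the constant. If $M>\theta^2$, then $\Delta_t$ is bounded by (7). This proves (11), and (10) in that case.

For the remaining values of $M$, we verify Shmerkin's separation hypothesis. Let $z$ be standard Gaussian. By (12), for distinct words of length $k$, the difference $y_\alpha-y_\beta$ is Gaussian with standard deviation at least $a^k$. The probability that some such difference has modulus below $(a/(2M^2))^k$ is at most $2^{-k}$. Borel–Cantelli gives exponential separation almost surely.

Group the terms of (2) in pairs, so that the ratio is $a^2>0$ and there are $M^2$ digits. Shmerkin's theorem then gives, for every $\varepsilon>0$,

$$\Delta_t\le C_\varepsilon\,\theta^{\varepsilon t}\max\{1,\theta/M\}^t.$$

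Keeping the last term in (17) and letting $\varepsilon\to0$ yields $\liminf_t\omega_t^{2/t}\ge\min\{a/M,a^2\}$. ∎

### B. Proof of Proposition 4

*Step 1: Parameters.* Put

$$\Lambda=M^{-1}\max\{\theta^{n-2},r^{2-n}\}.$$

Since $r\le a$, this equals $a/M$ for $n=1$ and $r^{2-n}/M$ for $n\ge2$. In both cases, $r>\varrho$ gives $\Lambda<r^2$. Choose $\varepsilon>0$ and $r_1<r$ with $e^{2\varepsilon}\Lambda\le r_1^2$. By Lemma 3, fix $\ell$ such that $\tau_\ell\le(e^\varepsilon\theta^n)^\ell$.

Let $t\ge\ell$ and $\delta=r^t$. We use the mollifier $\eta_\delta$ from the proof of Proposition 2.

*Step 2: Sorting the atoms.* Let $\mathcal B_k$ consist of the words of length $k$ in which every block of $\ell$ consecutive letters is thin. For $\ell\le k\le t$, let $\mathcal C_k$ consist of the words of length $k$ outside $\mathcal B_k$ whose prefix of length $k-1$ lies in $\mathcal B_{k-1}$. Cutting words into blocks gives

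$$|\mathcal B_k|+|\mathcal C_k|\le C(e^\varepsilon\theta^n)^k.\tag{18}$$

Every word of length $t$ either lies in $\mathcal B_t$ or has exactly one prefix in $\bigcup_k\mathcal C_k$.

Form $\mu'$ from $\mu_t$ by replacing $\delta_{y_\alpha}$ with $(T_\alpha)_\#\mu$ for each $\alpha\in\mathcal B_t$. Then

$$W_2^2(\mu_t,\mu')\le|\mathcal B_t|M^{-t}b_0^2a^{2t}\le C(e^\varepsilon\Lambda)^t\le Cr^{2t},\tag{19}$$

and

$$\mu-\mu'=\sum_{k=\ell}^t\sum_{\alpha\in\mathcal C_k}M^{-k}(T_\alpha)_\#(\mu-\mu_{t-k}).\tag{20}$$

Each $\alpha\in\mathcal C_k$ has the form $\alpha'\beta$, where $\beta$ has length $\ell$ and is not thin. The density $f$ has a positive minimum on the finitely many compact sets $T_\beta J$ of this kind. Each prefix $\alpha'$ occurs at most $M^\ell$ times. Applying (9) at level $k-\ell$ therefore gives

$$f\ge c\,(\theta^n/M)^k\sum_{\alpha\in\mathcal C_k}\mathbf 1_{T_\alpha J}.$$

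Put $J'=\mathbb B(0,b_0+1)$. Since $\delta\le a^k$,

$$f*\eta_\delta\ge c\,(\theta^n/M)^k\sum_{\alpha\in\mathcal C_k}\mathbf 1_{T_\alpha J'}.\tag{21}$$

*Step 3: A flux for (20).* Define a vector measure $h$, supported in $\mathbb B(0,b_0)$, by

$$\int\Phi\cdot dh=\mathbb E\int_0^1\Phi(sY)\cdot Y\,ds.$$

Then $\int\nabla g\cdot dh=\int g\,d\mu-g(0)$ for $g\in C^1$. Since $\mathbb EY=0$, we have $|\widehat h(\zeta)|\le C|\zeta|$. Since $f$ is bounded and compactly supported, for $|\zeta|\ge1$ we also have

$$|\widehat h(\zeta)|\le C\,\mathbb E\min\{1,|\zeta\cdot Y|^{-1}\}\le C|\zeta|^{-1}\log(2+|\zeta|).$$

For $\alpha\in\mathcal C_k$, put

$$h_\alpha=M^{-t}\sum_{\beta\in[M]^{t-k}}A_c^t\,(T_{\alpha\beta})_\#h.$$

By the chain rule,

$$\int\nabla g\cdot dh_\alpha=M^{-k}\int g\,d(T_\alpha)_\#(\mu-\mu_{t-k}).$$

The function $h_\alpha*\eta_\delta$ is supported in $T_\alpha J'$, and

$$|\widehat h_\alpha(\xi)|=M^{-k}a^t\,\big|\widehat\mu_{t-k}((A_c^\top)^k\xi)\big|\,\big|\widehat h((A_c^\top)^t\xi)\big|.\tag{22}$$

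With the convention $0/0=0$, define

$$\mathcal E_k=\int\frac{\big|\sum_{\alpha\in\mathcal C_k}h_\alpha*\eta_\delta\big|^2}{f*\eta_\delta}\,dx.$$

Peyre's inequality [13, Theorem 1] states that, for probability measures $\sigma,\sigma'$ on $\mathbb R^n$,

$$W_2(\sigma,\sigma')\le2\sup\Big\{\Big|\int g\,d(\sigma-\sigma')\Big|:\ g\in C^1,\ \int|\nabla g|^2d\sigma\le1\Big\}.$$

Apply it to $\mu*\eta_\delta$ and $\mu'*\eta_\delta$. Mollification moves each measure by at most $\delta$, so (20) and Cauchy–Schwarz give

$$W_2(\mu,\mu')\le2\delta+2\sum_{k=\ell}^t\mathcal E_k^{1/2}.\tag{23}$$

*Step 4: Energy of the flux.* Pointwise,

$$\Big|\sum_{\alpha\in\mathcal C_k}h_\alpha*\eta_\delta\Big|^2\le\Big(\sum_{\alpha\in\mathcal C_k}\mathbf 1_{T_\alpha J'}\Big)\sum_{\alpha\in\mathcal C_k}|h_\alpha*\eta_\delta|^2 .$$

The overlap count cancels against (21). Hence

$$\mathcal E_k\le C(M/\theta^n)^k\sum_{\alpha\in\mathcal C_k}\|h_\alpha*\eta_\delta\|_2^2.\tag{24}$$

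Put $p=t-k$ and $\pi_i=\min\{1,(\delta\theta^i)^{-2n}\}$. Use Plancherel's theorem with (22), change variables to $(A_c^\top)^k\xi$, and apply (5) to $\mu_p$. The two bounds on $\widehat h$ give

$$\|h_\alpha*\eta_\delta\|_2^2\le C\frac{\theta^{nk}a^{2t}}{M^{2k}}\Big[a^{2p}\sum_{j=0}^p(1+j)^3\Big(\frac{\theta^{n+2}}M\Big)^j+\frac{\theta^{2p}}{M^p}\sum_{j\ge p}(1+j)^5\theta^{(n-2)j}\pi_{k+j}\Big].$$

Insert this and (18) into (24), and set $i=k+j$:

$$\mathcal E_k\le Ce^{\varepsilon k}\Big[\sum_{i=k}^t(1+i)^3a^{4(t-i)}\Big(\frac{\theta^{n-2}}M\Big)^i+M^{-t}\sum_{i\ge t}(1+i)^5\theta^{(n-2)i}\pi_i\Big].$$

The second term in the bracket is at most $C(1+t)^6\Lambda^t$. For $n=1$, this follows by summing a geometric tail. For $n\ge2$, the indices with $\theta^i\le\delta^{-1}$ satisfy $i\le2t$ and $\theta^{(n-2)i}\le r^{(2-n)t}$, and beyond them $\theta^{(n-2)i}\pi_i$ decays geometrically.

Using $e^{2\varepsilon}\Lambda\le r_1^2$ and $a^2\le r$, we conclude that

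$$\mathcal E_k\le C\sum_{i=k}^tr^{2(t-i)}r_1^{2i}\le Cr^{2t}(r_1/r)^{2k}.$$

The right side of (23) is therefore at most $Cr^t$. Together with (19), this gives $\omega_t\le Cr^t$. ∎
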